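# Bicriteria Hardness of Small Dense Subgraphs under a Subexponential Hypothesis for 3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\alpha$-community is a nonempty vertex set $S$ that spans at least $\alpha|S|$ edges. Hayrapetyan, Kempe, Pál and Svitkina reduced the search for a smallest one to the Minimum size bounded capacity cut (MinSBCC) problem. They gave a bicriteria approximation for the cut problem and asked how well the size alone can be approximated. We show that communities remain hard to find even when size and density are both heavily relaxed.

Assume that for some $\beta\in(\frac12,1)$, 3SAT with $N$ clauses has no randomized $2^{O(N^\beta)}$-time algorithm. Let $\epsilon>0$ and $0<\kappa<1-\frac1{2\beta}$. Then no polynomial-time algorithm, given $\alpha$ and an $n$-vertex graph, can tell whether the graph has an $\alpha$-community of at most $n^\epsilon$ vertices, or all its sets of at most $n^{1-\epsilon}$ vertices have density below $\alpha/2^{(\log n)^\kappa}$. For hypergraphs, the range extends to $\kappa<2-\frac1\beta$. Under the same assumption, MinSBCC has no $n^{1-\epsilon}$-approximation, even with unit weights and capacities.

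## 1 Introduction

A densest subgraph can be computed with minimum cuts, but it may contain most of the graph. A community in a large network should be both dense and small. This was one of the motivations of Hayrapetyan, Kempe, Pál and Svitkina [1] for the MinSBCC problem, which asks for an $s$-$t$ cut of capacity at most $B$ with the fewest nodes on the source side. They reduced the smallest community problem to MinSBCC, and showed how to approximate the capacity and the size of the cut within constant factors simultaneously.

That algorithm gives no guarantee for communities. The reduction adds a large constant to the capacity of every cut, so a small relative error in capacity can destroy the density. The main open question of [1] is how well the size can be approximated when the capacity bound is respected.

For finding communities, much less would be useful. Suppose a graph has a tiny set of density $\alpha$. Can we find a set of density $\alpha/\log n$ with at most $n^{0.99}$ vertices? We show that, under a worst-case hypothesis, we cannot.

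**Our Results.** In a graph or hypergraph, let $e(S)$ be the number of edges contained in $S$. The *density* of a nonempty set $S$ is $e(S)/|S|$, and $S$ is an *$\alpha$-community* if its density is at least $\alpha$. Logarithms are to base 2.

For constants $\epsilon\in(0,\frac12)$ and $\kappa>0$, the problem $\mathrm{Gap}(\epsilon,\kappa)$ takes an unweighted graph or hypergraph on $n$ vertices and a number $\alpha$. The task is to distinguish two cases:

- **Yes:** some $\alpha$-community has at most $n^\epsilon$ vertices.
- **No:** every nonempty set of at most $n^{1-\epsilon}$ vertices has density less than $\alpha/2^{(\log n)^\kappa}$.

We use the following assumption, for a constant $\beta\in(\frac12,1)$.

> **Hypothesis $H(\beta)$.** No bounded-error randomized algorithm decides 3SAT formulas with $N$ clauses in time $2^{O(N^\beta)}$.

Under $H(\beta)$, we prove in Section 3 that $\mathrm{Gap}(\epsilon,\kappa)$ has no randomized polynomial-time algorithm on graphs when $\kappa<1-\frac1{2\beta}$, or on hypergraphs when $\kappa<2-\frac1\beta$. Any one $\beta>\frac12$ thus gives an almost linear gap in size together with a superpolylogarithmic gap in density. If $H(\beta)$ holds for all $\beta<1$, then every $\kappa<\frac12$ is allowed for graphs, and every $\kappa<1$ for hypergraphs. The exponent of the size gap is optimal, since a densest subgraph is an $n$-approximation with no loss of density.

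The proof has two steps. Section 2 turns a formula into a set of vectors over a finite field. If the formula is satisfiable, many of the vectors lie in a subspace of small dimension. Otherwise, even subspaces of almost full dimension contain far fewer. Section 3 considers all lines in these directions and uses the polynomial method to turn the gap in dimension into a gap in cardinality.

Section 4 derives consequences, again under $H(\beta)$, for bicriteria and local algorithms for communities. It also shows that MinSBCC cannot be approximated within $n^{1-\epsilon}$. Section 5 lists open questions.

**Related Work.** The densest $k$-subgraph problem has an $O(n^{1/4+\epsilon})$-approximation [2], and constant-factor hardness results appear in [3–5]. The closest result to ours is due to Manurangsi [6], who rules out a factor $2^{(\log n)^{1-\epsilon}}$. His current version assumes Almost-ETH, which is the deterministic form of "$H(\beta)$ for all $\beta<1$". As he explains, ETH itself has been refuted by an algorithm with running time $2^{n^{1-o(1)}}$. That running time is consistent with $H(\beta)$.

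Allowing the output to be $\sigma$ times too large gains at most a factor $O(\sigma)$ in density, by random sampling. Hence [6] also gives bicriteria hardness, but only for subpolynomial $\sigma$. Our density gap for graphs is smaller than his, but it holds for $\sigma=n^{1-\epsilon}$. We know of no earlier worst-case result that combines a polynomial size gap with a superpolylogarithmic density gap. Polynomial gaps for related problems follow from average-case assumptions about planted subgraphs [2, 7].

Andersen and Chellapilla [8] study density under size bounds, and Amini et al. [9] study smallest subgraphs of given minimum degree. Generalizations of MinSBCC were related to densest $k$-subgraph in [10, 11]. For the different density measure $e(S,T)/\sqrt{|S||T|}$, Andersen [12] gives a local algorithm that loses a logarithmic factor in density and outputs $O(\Delta k^2)$ vertices. Here $k$ is the size of the target and $\Delta$ is the maximum degree. A constant-factor local algorithm for that measure is given in [13].

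We use several known techniques. Our sampling step is a randomized graph product [14] at the scale of birthday repetition [15], and was inspired by [4, 6, 16]. Lemma 2 uses the counting method of Kleitman and Winston [17]. The proof of Theorem 1 adapts the random construction of subspace-evasive sets (see [18]). Lemma 3 is the argument of Kaplan, Sharir and Shustin [19] and Quilodrán [20] for the joints problem, preceded by a generic projection.

## 2 Dense Subspaces

We start from Dinur's PCP theorem [21], in the form stated in [6, Theorem 6]. It maps a 3SAT formula with $N$ clauses, in polynomial time, to one with $O(N\operatorname{polylog}N)$ clauses in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least an $\eta$ fraction of the new clauses, for an absolute constant $\eta\in(0,1)$.

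Repeat literals so that every clause has three occurrences. Form a graph $F$ on the occurrences, joining two if they are in the same clause or are complementary. We call the vertices of $F$ *tokens*. There are $\nu=O(N\operatorname{polylog}N)$ of them, and the maximum degree of $F$ is at most a constant $D$. Moreover:

- In the satisfiable case, $F$ has an independent set of size $\nu/3$.
- In the unsatisfiable case, every independent set has size at most $(1-\eta)\nu/3$.

Asymptotic notation refers to $\nu\to\infty$. We assume that $\nu$ is large, since bounded instances can be solved directly.

### 2.1 Sampling Sequences of Tokens

Let $\rho=(1-\eta/2)/3$. Choose a constant $C\ge1$ such that

$$\rho\,(ex/\rho)^{1/x}\le(1-\eta/4)/3\qquad\text{for all }x\ge C.\tag{1}$$

Fix constants $a,\theta$ with

$$0<a\le\tfrac12,\qquad 1-2a<\theta<1-a,\tag{2}$$

and set

$$\ell=\lceil\nu^a\rceil,\qquad h=\lceil\nu^\theta\rceil,\qquad y=\lceil C\nu/\ell\rceil,\qquad w=\lceil (y/h)\log^3\nu\rceil,$$

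$$k=8y,\qquad M=2k\cdot3^\ell,\qquad K=\binom kh.$$

By (2), we have $h=o(y)$, $w\ell=o(\nu)$ and $w\log\nu=o(\ell)$. Also $k\le\nu$ and $\log M=O(\ell)$.

Draw $M$ sequences $\sigma_1,\dots,\sigma_M$ of $\ell$ tokens each, with all entries independent and uniform. Distinct indices $i,j$ *conflict* if some token of $\sigma_i$ is adjacent in $F$ to some token of $\sigma_j$. A set of indices is *compatible* if no two of them conflict.

**Lemma 1.** *With probability $1-o(1)$, the following holds. In the satisfiable case, some $k$ indices are compatible. In the unsatisfiable case, every set of $y$ indices contains an index that conflicts with more than $w$ others in the set.*

*Proof.* In the satisfiable case, fix an independent set of size $\nu/3$. The number of sequences inside it is binomial with mean $2k$, so it is at least $k$ with probability $1-o(1)$. Their indices are compatible.

For the unsatisfiable case, fix a set $Y$ of $y$ indices, and for each $j\in Y$ a set $J(j)\subseteq Y$ of size at most $w$. There are at most $M^y(y+1)^{wy}$ such choices. Let $\mathcal E$ be the event that each $j\in Y$ conflicts, within $Y$, only with members of $J(j)$.

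Reveal the $y\ell$ entries of these sequences one at a time, sequence by sequence. Just before revealing an entry of $\sigma_j$, let $P$ be the set of tokens in the earlier sequences. Let $A$ be the union of the following three sets:

1. the tokens of $P$ with no neighbor in $P$;
2. the tokens already revealed in $\sigma_j$;
3. the neighbors of tokens of earlier sequences $\sigma_i$ with $i\in J(j)$.

The set $A$ depends only on entries already revealed. Its first part is independent in $F$, so

$$|A|\le(1-\eta)\nu/3+\ell+Dw\ell\le\rho\nu.$$

If $\mathcal E$ occurs, then every entry either lies in its set $A$ or is the first revealed occurrence of its token. Indeed, a repeated token outside parts 1 and 2 belongs to $P$ and has a neighbor in an earlier sequence $\sigma_i$. Then $i$ conflicts with $j$, so $i\in J(j)$, and the token lies in part 3.

At most $\nu$ entries are first occurrences. Thus $\mathcal E$ implies that all entries outside some set of $\nu$ positions lie in their sets $A$. Applying (1) with $x=y\ell/\nu$ gives

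$$\Pr[\mathcal E]\le\binom{y\ell}{\nu}\rho^{\,y\ell-\nu}\le\left(\rho\,(ex/\rho)^{1/x}\right)^{y\ell}\le\left(\frac{1-\eta/4}{3}\right)^{y\ell}.$$

The union bound over $Y$ and the sets $J(j)$ is therefore at most

$$\left(2k\,(y+1)^w(1-\eta/4)^\ell\right)^y.$$

This is $o(1)$ because $w\log\nu=o(\ell)$. ■

### 2.2 Counting Compatible Sets

A compatible set of size $k$ has $K$ compatible subsets of size $h$. In the unsatisfiable case, even much larger sets have exponentially fewer.

**Lemma 2.** *Suppose the conclusion of Lemma 1 for the unsatisfiable case holds. Then every set $X$ of at most $3\nu^2$ indices contains at most $K/2^h$ compatible sets of size $h$.*

*Proof.* We work in the graph of conflicts. Put $p=w/(4y)$. We first claim that every set $A$ of at least $2y$ indices induces maximum degree at least $p|A|$. Otherwise, a random $2y$-element subset of $A$ has expected average degree less than

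$$p|A|\cdot\frac{2y-1}{|A|-1}\le2py=\frac w2.$$

Some such subset has average degree below $w/2$. At least $y$ of its members then have degree at most $w$ in it, contradicting Lemma 1.

Now let $I\subseteq X$ be compatible with $|I|=h$. Start with $A=X$ and $\Phi=\emptyset$. While $|A|\ge2y$, take the smallest index $i$ of maximum degree in the graph induced by $A$.

- If $i\notin I$, delete $i$ from $A$.
- If $i\in I$, add $i$ to $\Phi$, and delete $i$ and its neighbors from $A$.

Throughout, $\Phi\subseteq I\subseteq\Phi\cup A$. The final set $A$ is determined by the final set $\Phi$, because running the procedure with $\Phi$ in place of $I$ leads to the same decisions.

Each addition to $\Phi$ multiplies $|A|$ by at most $1-p$. Hence $|\Phi|\le f:=\lceil\ln(3\nu^2)/p\rceil$. Since $1/p\le4h/\log^3\nu$, the number of possible sets $\Phi$ is at most

$$(3\nu^2+1)^f=2^{O(h/\log\nu+\log\nu)}\le2^h.$$

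Given $\Phi$, the set $I\setminus\Phi$ consists of $h-|\Phi|$ elements of a known set of size less than $2y$. As $h\le y$, there are at most $\binom{2y}{h}\le4^{-h}\binom{8y}{h}$ choices for it. The total is at most $2^h\cdot4^{-h}K$. ■

### 2.3 From Compatible Sets to Vectors

**Theorem 1.** *Let $q\ge\nu$ be a prime, let $c=\lceil2h\log M/\log q\rceil$, and let $m$ be an integer with $c+2\le m\le\nu$. In time polynomial in $M^h$ and $\log q$, one can sample a set $\mathcal V\subseteq\mathbb F_q^m$ of at most $M^h$ vectors such that, with probability $1-o(1)$:*

1. *The vectors are nonzero, and no two are parallel.*
2. *In the satisfiable case, some subspace of dimension at most $k$ contains at least $K$ of them.*
3. *In the unsatisfiable case, every set of more than $K/2^h$ of them spans a subspace of dimension greater than $m-c$.*

*Proof.* Sample the sequences and condition on the conclusion of Lemma 1. Give each index $i$ an independent uniform vector $\phi_i\in\mathbb F_q^m$. For every compatible set $Q$ of size $h$, put

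$$v(Q)=\sum_{i\in Q}\phi_i$$

into $\mathcal V$. The choice of $c$ ensures that $M^{2h}\le q^c$.

Call a list of such sets *fresh* if each contains an index that is in none of the earlier ones. The vectors of a fresh list are independent and uniform random variables, since each has a summand independent of all the previous vectors and of its own other summands.

Any two distinct sets of size $h$ form a fresh list. So the probability that some $v(Q)$ is zero, or that two distinct sets give parallel vectors, is $O(M^{2h}q^{1-m})=O(1/q)$. This proves part 1, and shows that distinct sets give distinct vectors.

For part 2, take the span of the vectors $\phi_i$ over a compatible set of size $k$. It contains $v(Q)$ for all $K$ subsets $Q$ of size $h$.

For part 3, there are at most $q^{cm}$ subspaces of codimension $c$, and at most $M^{3mh}\le q^{3cm/2}$ fresh lists of length $3m$. The vectors of a given list all lie in a given subspace with probability $q^{-3cm}$. So, except with probability $q^{-cm/2}$, this happens for no list and no subspace.

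Now let $W$ have codimension $c$. Choose a maximal fresh list among the compatible $h$-sets $Q$ with $v(Q)\in W$. It has length less than $3m$, so its union has at most $3mh\le3\nu^2$ indices. By maximality, this union contains every such $Q$. Lemma 2 shows that $W$ contains at most $K/2^h$ vectors of $\mathcal V$. Finally, every subspace of dimension at most $m-c$ lies in some such $W$. ■

## 3 Bicriteria Hardness

Consider all lines in $\mathbb F_q^m$ with directions in $\mathcal V$. In the satisfiable case, a small subspace contains many of these lines through each of its points. In the unsatisfiable case, we must rule out every small set with a similar property. Such a set need not resemble a subspace, and it may use different directions at different points. The next lemma handles both difficulties.

### 3.1 A Lemma on Points and Lines

**Lemma 3.** *Let $q$ be prime, let $0<b<q$, and let $r$ be a positive integer. Let $X\subseteq\mathbb F_q^m$ be nonempty. Suppose every point of $X$ lies on $r$ lines with linearly independent directions, each containing more than $b$ points of $X$. Then $|X|\ge(b/r)^r$.*

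*Proof.* Let $\mathbb K$ be the algebraic closure of $\mathbb F_q$, and fix $r$ such lines at each point. Choose a linear map $\pi:\mathbb K^m\to\mathbb K^r$ that keeps the $r$ directions at every point independent. Such a map exists because each point requires one nonzero polynomial in the entries of $\pi$ not to vanish, and $\mathbb K$ is infinite.

The polynomials in $r$ variables of degree at most $b$ form a space of dimension $\binom{\lfloor b\rfloor+r}{r}\ge(b/r)^r$. If $|X|<(b/r)^r$, some nonzero polynomial in this space vanishes on $\pi(X)$. Let $P$ be one of least degree.

Let $x\in X$, and let $v$ be one of its chosen directions. The univariate polynomial $u\mapsto P(\pi x+u\,\pi v)$ has degree at most $b$ and more than $b$ roots, so it is zero. In particular, its linear coefficient $\nabla P(\pi x)\cdot\pi v$ is zero. The $r$ vectors $\pi v$ form a basis, so $\nabla P(\pi x)=0$.

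Thus every partial derivative of $P$ vanishes on $\pi(X)$. By minimality of the degree, all of them are zero polynomials. As $\deg P$ is less than the characteristic $q$, the polynomial $P$ is constant. But a nonzero constant cannot vanish on $\pi(X)$. ■

### 3.2 Hardness for Graphs

**Theorem 2.** *Assume $H(\beta)$ for some $\beta\in(\frac12,1)$. Let $0<\epsilon<\frac12$ and $0<\kappa<1-\frac1{2\beta}$. Then $\mathrm{Gap}(\epsilon,\kappa)$ has no bounded-error randomized polynomial-time algorithm on simple bipartite graphs.*

*This holds even if the maximum degree is at most $n^\epsilon$, if $4\le\alpha\le n^\epsilon$, and if the community in the Yes case induces minimum degree at least $2\alpha$.*

*Proof.* Take $a=\frac12$, and choose $\theta$ with $\kappa\beta<\theta<\beta-\frac12$. Then (2) holds and $k=\Theta(\ell)$. Put $z=\lceil\log\nu\rceil$ and $m=zk$, and let $q$ be a prime in $[2^{hz},2^{hz+1}]$. We have

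$$K\le\nu^h\le q,\qquad c=O(\ell/z)=o(m),\qquad m\le\nu.$$

Apply Theorem 1. If its part 1 fails, we answer arbitrarily. For the analysis, assume that all its conclusions hold.

*Construction.* Let $\mu=\lceil q/K\rceil$, so that $q\le\mu K\le2q$. One side of the graph $G$ consists of the points of $\mathbb F_q^m$. For each affine line with direction in $\mathcal V$, the other side has $\mu$ *line vertices*, each adjacent to the $q$ points of that line. Set $\alpha=q/2$.

The number of vertices satisfies $q^m\le n\le q^m(1+M^h)$, and the maximum degree is at most $qM^h$. Since $\log M^h=O(h\ell)$ and $m\log q=\Theta(h\ell z^2)$,

$$\log n=(1+o(1))\,m\log q=\Theta(\nu^{1/2+\theta}\log^2\nu).\tag{3}$$

In particular, both $\alpha$ and the maximum degree are $n^{o(1)}$.

*The satisfiable case.* Let $W$ be a subspace of dimension at most $k$, and fix $K$ vectors of $\mathcal V$ in $W$. Let $S$ consist of the points of $W$ and the line vertices of all lines in $W$ with one of these $K$ directions. Within $S$, line vertices have degree $q$, and points have degree $\mu K\ge q$. So $S$ induces minimum degree at least $2\alpha$, and is an $\alpha$-community. Its size is

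$$|W|\left(1+\frac{\mu K}{q}\right)\le3q^k=n^{o(1)}.$$

*The unsatisfiable case.* Put $b=2q/2^h$, and suppose $S$ has density greater than $b$. Repeatedly delete vertices of degree at most $b$ from $G[S]$. As $e(S)>b|S|$, a nonempty subgraph of minimum degree greater than $b$ remains. Let $X$ be its set of points, which is nonempty.

Each remaining line vertex represents a line with more than $b$ points of $X$. Each point of $X$ has more than $b\ge\mu K/2^h$ remaining neighbors, and each direction accounts for at most $\mu$ of them. So the remaining lines through it have more than $K/2^h$ directions. By Theorem 1, these directions span more than $m-c$ dimensions. Lemma 3, with $r=m-c$, gives

$$\log|S|\ge(m-c)\log(b/m)\ge(m-c)(\log q-h-\log m)=(1-o(1))\log n.$$

The last step uses $c=o(m)$, $h+\log m=o(\log q)$ and (3).

Hence every nonempty set of at most $n^{1-\epsilon}$ vertices has density at most $b=\alpha/2^{h-2}$. By (3), $(\log n)^\kappa\le\nu^{\beta\kappa}=o(h)$, so this is a No instance.

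*Running time.* The prime $q$ can be found by trial division. By (3), constructing $G$ and running a polynomial-time algorithm on it takes time $2^{O(\nu^{1/2+\theta}\log^2\nu)}$. This is $2^{O(N^\beta)}$, because $\frac12+\theta<\beta$ and $\nu=O(N\operatorname{polylog}N)$. The reduction errs with probability $o(1)$, so such an algorithm contradicts $H(\beta)$. ■

### 3.3 Hardness for Hypergraphs

The graph construction needs a large field, because the density gap cannot exceed the number of points on a line. If whole lines serve as hyperedges, a much smaller field suffices. This doubles the range of $\kappa$.

**Theorem 3.** *Assume $H(\beta)$ for some $\beta\in(\frac12,1)$. Let $0<\epsilon<\frac12$ and $0<\kappa<2-\frac1\beta$. Then $\mathrm{Gap}(\epsilon,\kappa)$ has no bounded-error randomized polynomial-time algorithm on hypergraphs, even if all degrees and hyperedge sizes are at most $n^\epsilon$.*

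*Proof.* Since $\kappa\beta<2\beta-1$, we can choose $a\in(1-\beta,\frac12)$ with $\kappa\beta<1-2a$. Then choose $\theta$ with $1-2a<\theta<\beta-a$. These constants satisfy (2).

Put $z=\lceil\log\nu\rceil$ and $m=h\ell$, and let $q$ be a prime in $[2^{z^2},2^{z^2+1}]$. Then $c=O(m/z^2)$ and $m\le\nu$. Also $k=o(m)$, because $1-a<a+\theta$. Apply Theorem 1 as before.

The vertices are the $n=q^m$ points of $\mathbb F_q^m$, and the hyperedges are the lines with direction in $\mathcal V$. Set $\alpha=K/q$. We have $\log n=\Theta(\nu^{a+\theta}\log^2\nu)$. Hyperedges have size $q=n^{o(1)}$, and degrees are at most $M^h=n^{o(1)}$.

In the satisfiable case, the subspace $W$ from Theorem 1 has at most $q^k=n^{o(1)}$ points and contains at least $K|W|/q$ hyperedges. So it is a small $\alpha$-community.

In the unsatisfiable case, suppose $S$ has density greater than $K/2^h$. Repeatedly delete vertices of degree at most $K/2^h$, together with their hyperedges. A nonempty set remains, in which each point is on more than $K/2^h$ whole lines. Theorem 1 and Lemma 3, with $b=q-1$ and $r=m-c$, give

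$$|S|\ge\left(\frac{q-1}{m}\right)^{m-c}=n^{1-o(1)}.$$

So sets of at most $n^{1-\epsilon}$ vertices have density at most $\alpha q/2^h$. This is a No instance, since $\log q=o(h)$ and $(\log n)^\kappa\le\nu^{\beta\kappa}=o(h)$.

As $a+\theta<\beta$, a polynomial-time algorithm would again decide 3SAT in time $2^{O(N^\beta)}$. ■

## 4 Applications

The lower bounds in this section also apply to bounded-error randomized algorithms.

### 4.1 Graph Communities

**Corollary 1.** *Assume $H(\beta)$ for some $\beta\in(\frac12,1)$. Let $0<\epsilon<1$ and $0<\kappa<1-\frac1{2\beta}$, and put $g=2^{(\log n)^\kappa}$. None of the following tasks can be done in polynomial time on simple unweighted graphs.*

1. *Given $\alpha$ and a vertex $s$ that lies in an $\alpha$-community, find a set of density at least $\alpha/g$ that is at most $n^{1-\epsilon}$ times as large as the smallest such community.*
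2. *Given $k$, find a set of at most $n^{1-\epsilon}k$ vertices whose density is at least $1/g$ times that of a densest $k$-vertex subgraph.*
3. *Given $d$ such that some subgraph has minimum degree at least $d$, find a subgraph of minimum degree at least $d/g$ with at most $n^{1-\epsilon}$ times as many vertices as the smallest such subgraph.*

*Proof.* Take an instance of $\mathrm{Gap}(\epsilon/2,\kappa)$ from Theorem 2. Run the assumed algorithm for every $s$, for every $k$, or with $d=2\alpha$, respectively. Stop each run at its polynomial time bound.

In the Yes case, some run returns at most $n^{1-\epsilon/2}$ vertices with density at least $\alpha/g$. In the No case, no such set exists. Checking the outputs therefore solves the gap problem. ■

The degree bound in Theorem 2 also rules out an analogue of Andersen's local algorithm [12] for the density $e(S)/|S|$. This is so even if the algorithm may read the whole graph.

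**Corollary 2.** *Under the assumptions of Corollary 1, let $p\ge1$ be any constant. Suppose we are given $k$, $\alpha$, and a graph of maximum degree $\Delta$ that has an $\alpha$-community of at most $k$ vertices. No polynomial-time algorithm can guarantee a set of density at least $\alpha/g$ with $O((k\Delta\log n)^p)$ vertices.*

*Proof.* Apply Theorem 2 with $\epsilon'=1/(2p+2)$, and set $k=\lfloor n^{\epsilon'}\rfloor$. In the Yes case, the output has $O(n^{2p\epsilon'}\log^pn)=o(n^{1-\epsilon'})$ vertices. Checking it solves $\mathrm{Gap}(\epsilon',\kappa)$. ■

### 4.2 Unbalanced Cuts

A minimum $s$-$t$ cut is an $n$-approximation for any feasible instance of MinSBCC. If the budget may be exceeded by a factor $1+\delta$, the algorithm of [1] approximates the size within $1+1/\delta$. Both exponents are optimal under our hypothesis.

**Theorem 4.** *Assume $H(\beta)$ for some $\beta\in(\frac12,1)$, and let $0<\epsilon<1$. Then MinSBCC has no polynomial-time $n^{1-\epsilon}$-approximation, even on simple undirected graphs with unit weights and capacities.*

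*Nor is there an algorithm that takes $\delta\in(0,1)$ as input, runs in time polynomial in $n$ and $1/\delta$, uses capacity at most $(1+\delta)B$, and approximates the size within $(1/\delta)^{1-\epsilon}$.*

*Proof.* Put $\xi=\epsilon/5$. Take an instance $(G,\alpha)$ of $\mathrm{Gap}(\xi,\kappa)$ from Theorem 2, for any admissible $\kappa$. Write $G=(V,E)$ with $|V|=n$, and let $\alpha'=\lfloor\alpha/2\rfloor$. For large $n$, we have $\alpha/2^{(\log n)^\kappa}\le\alpha'<\alpha$.

We adapt the reduction of [1, Section 4.2]. Add new nodes $s$ and $t$. Join each $v\in V$ to $s$ with capacity $\deg(v)$, and to $t$ with capacity $2\alpha'$. The edges of $G$ have capacity 1. For $S\subseteq V$, the cut with source side $S\cup\{s\}$ has capacity

$$\sum_{v\in V\setminus S}\deg(v)+e(S,V\setminus S)+2\alpha'|S|=2|E|-2\bigl(e(S)-\alpha'|S|\bigr).$$

With $B=2|E|-1$, this cut is feasible exactly when $e(S)>\alpha'|S|$. If a minimum cut computation shows that no cut is feasible, we answer No.

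Now replace each edge at $s$ or $t$ by as many unit-capacity paths of length two as its capacity. Any cut of the new graph costs at least as much as the cut it induces on the old nodes. Equality holds when every midpoint is placed with its endpoint in $V$. The new graph is simple and has $n'\le4n^{1+\xi}$ nodes.

In the Yes case, some feasible cut has at most $4n^{2\xi}$ nodes on the source side. In the No case, every feasible cut has more than $n^{1-\xi}$. The ratio is at least $n^{1-3\xi}/4$, whereas $(n')^{1-\epsilon}\le4n^{1-4\xi}$. This proves the first claim.

For the second, take $\delta=1/(B+1)$. Cut capacities are integers, so a cut of capacity at most $(1+\delta)B$ is feasible. Moreover $1/\delta=2|E|\le n^{1+\xi}$, so $(1/\delta)^{1-\epsilon}\le n^{1-4\xi}$, and the same gap applies. ■

## 5 Conclusion

Unbalanced cuts admit constant-factor bicriteria approximations. Under $H(\beta)$ for any one $\beta>\frac12$, the community problem that motivated them does not, even with an almost linear allowance in size and a superpolylogarithmic allowance in density.

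Our reductions are randomized and take subexponential time, so they do not prove NP-hardness. In our Yes instances, the community is specified by a subspace with $O(\log^2n)$ bits, and can be found in quasi-polynomial time. Proving the same two gaps from $\mathrm P\ne\mathrm{NP}$ would therefore call for a different construction.

The main open question is whether the density gap can be made polynomial, which would give polynomial hardness for densest $k$-subgraph. A first step would be to extend the range of $\kappa$ for graphs to the one obtained here for hypergraphs. Finally, our $\alpha$ grows with $n$, and the argument says nothing about communities of constant density.
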